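# Why is the rating estimator consistent? A short proof via ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raban's rating estimator combines ratings given on different personal scales by means of a Wasserstein barycenter. Its known consistency proof uses polar factorization, a Glivenko–Cantelli theorem for barycenters, and a mesh argument. We give a one-page proof from the strong law of large numbers and bounded convergence, which needs no smoothness when the quality distribution is atomless. One case of the original statement, that of infinitely many atoms without smoothness, is false as written. We give a counterexample and show that, with midranks in place of ranks, our proof works for every quality distribution. We also remove the logarithm from the known rate of convergence.

*2020 Mathematics Subject Classification.* 62G05 (Primary); 62G20, 62G30, 49Q22 (Secondary).

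## 1 Introduction

The same score can be praise from one reviewer and criticism from another. To correct for this, Raban [Rab24] converts all ratings to a common scale, averages them into *primitive ratings*, and then spreads these averages back over the common scale. The result is the *rating estimator* $R$.

The main theorem of that paper says that $R$ recovers the quality of the items as the number $n$ of users grows. It uses a scale assumption (A1), an order assumption (A2), and a smooth form (A2′) of the latter, all recalled in Section 2. Here $\mu$ is the distribution of quality.

> **[Rab24, Theorem 5.2].** Under (A1) and (A2′), $\|R-\mathrm{id}\|_{L^2(\mu)}\to0$ almost surely and in $L^p(\mathbb P)$ for $1\le p<\infty$. For purely atomic $\mu$, (A2) may replace (A2′).

Our starting point is that $R$ sees the primitive ratings only through their ranks.

**Example 1.** Suppose there are four films, and the common scale puts equal mass on $0.2, 0.4, 0.7, 0.9$. If the primitive ratings are $0.45, 0.52, 0.58, 0.65$, the final ratings are $0.2, 0.4, 0.7, 0.9$. Any other strictly increasing list of primitive ratings gives the same answer.

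The rank of an item is an integral of pairwise comparisons. Each comparison is eventually correct, so the rank converges by bounded convergence. The comparisons never have to be correct simultaneously.

**Our contributions.** First, we turn this observation into a proof (Theorem 4.1, proved in Appendix B). It dispenses with the polar factorization, the law of large numbers for barycenters, the uniform convergence of quantile functions, the mesh, and the truncation of atoms used in [Rab24]. It proves the quoted statement under (A2′), and under (A2) for finitely many items. It also covers every atomless $\mu$ under (A2) alone, and gives convergence at $\mu$-almost every item.

Second, we settle the remaining case of the quoted statement, in which $\mu$ has infinitely many atoms and only (A1) and (A2) hold. **This case is false as written** (Example 2). We prove it whenever $R$ has the barycenter as its distribution, a property that [Rab24] takes to hold in general. We also prove it with no extra hypothesis for a midrank version of $R$.

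Third, under (A2′) we improve the rate $\sqrt{\log n/n}$ of [Rab24, Theorem 5.7] to $1/\sqrt n$, in a stronger norm and with no condition on the support of $\mu$ (Theorem 4.3). The consistency proof does not use this result.

**Related work.** The model, the estimator, and the plan of recovering scale and order separately come from [Rab24]. We know of no other proof of its consistency theorem. For barycenters on the line, see [PZ20]. Averages of random increasing functions are studied in [DLM11].

Recovering latent positions by sorting a statistic with strictly increasing mean is familiar from graphon estimation, where one sorts degrees [CA14, BCCG21]. Our rate proof converts a lower Lipschitz bound into a bound on rank errors, as is done in that setting (e.g. [SR26, Proposition 3.1]).

The remaining tools are classical. We use Cantelli's fourth-moment method to prove a bounded case of Hoeffding's strong law for U-statistics. Midranks are a standard device in rank statistics, and their randomized version is the distributional transform [Rüs09]. Writing monotone functions as mixtures of indicators is standard in empirical process theory [vdVW96].

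**Definition of the estimators.** For a probability measure $\lambda$ on $[0,1]$, let $F_\lambda$ be its CDF and let
$$Q_\lambda(u):=\min\{t\in[0,1]:F_\lambda(t)\ge u\},\qquad 0\le u\le 1,$$
be its quantile function. User $k$ gives the rating $\phi_k(x)$ to the item of quality $x$, and so has rating distribution $\mu_k:=(\phi_k)_*\mu$. We write $F,Q$ for the functions associated with $\mu$, and $F_k,Q_k$ for those associated with $\mu_k$. The empirical barycenter $\widehat\mu$ has quantile function $\widehat Q:=\frac1n\sum_{k=1}^nQ_k$.

**Step 1.** (Primitive ratings): Set
$$R_0(x):=\frac1{n^2}\sum_{j,k=1}^nQ_j\bigl(F_k(\phi_k(x))\bigr).$$

**Step 2.** (Rescaling by rank): Set
$$r(x):=\mu\{y:R_0(y)\le R_0(x)\},\qquad R(x):=\widehat Q(r(x)).$$

Since $r=F_\nu\circ R_0$ with $\nu:=(R_0)_*\mu$, this is exactly the estimator of [Rab24]. Its *midrank version* is
$$R^\circ(x):=\widehat Q\Bigl(\frac{r^-(x)+r(x)}2\Bigr),\qquad r^-(x):=\mu\{y:R_0(y)<R_0(x)\}.$$
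We suppress the dependence of these objects on $n$.

**Outline.** In Section 2, we state the assumptions. In Section 3, we recall two standard lemmas. In Section 4, we give the counterexample and state the theorems. The proofs are in the appendices.

## 2 The framework for the ratings problem

### 2.1 Setup

The quality distribution $\mu$ is any Borel probability measure on $[0,1]$. The functions $\phi_k:[0,1]\to[0,1]$ are iid. As usual, this means that $\phi_k=\phi(\xi_k,\cdot)$, with $\xi_k$ iid and $\phi$ jointly measurable. "Almost surely" refers to the users and "almost everywhere" to the items. Put
$$\psi_k:=Q\circ F_k\circ\phi_k,\qquad g(x):=\mathbb E[\psi_1(x)].$$

### 2.2 Consensus assumptions

The following are the assumptions of [Rab24].

- **(A1).** (Scale): $\mu$ minimizes $\lambda\mapsto\mathbb E[W_2(\mu_1,\lambda)^2]$.
- **(A2).** (Order): $g$ is strictly increasing on a set of full $\mu$-measure.
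- **(A2′).** (Regularity): On $I=[0,1]$, the function $g$ is differentiable with $g'\ge\alpha>0$, and almost surely $\psi_1$ is differentiable with $\psi_1'\ge-\beta$.

We may take $\beta\ge0$. Our proofs also allow $I$ to be any interval of full $\mu$-measure. Note that (A2′) implies (A2).

## 3 Quantile functions and barycenters

The only fact we need about the Wasserstein distance is its one-dimensional formula $W_2(\lambda,\lambda')=\|Q_\lambda-Q_{\lambda'}\|_{L^2(0,1)}$ [PZ20, Chapter 1]. The next two lemmas are textbook material, and Appendix A proves them for completeness.

**Lemma 3.1** (Quantile identities). *Let $\lambda$ be a probability measure on $[0,1]$, and let $u\in[0,1]$.*

*(a) For $t\ge0$, we have $Q_\lambda(u)\le t$ if and only if $u\le F_\lambda(t)$. Hence $Q_\lambda$ is nondecreasing and left continuous, equals $x$ on $(F_\lambda(x-),F_\lambda(x)]$, and sends the uniform law to $\lambda$.*

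*(b) If $Y\sim\lambda$, then $Q_\lambda(F_\lambda(Y))=Y$ with probability one, and $\mathbb P(F_\lambda(Y)\le u)\le u$.*

**Lemma 3.2** (Mean quantile function). *Under (A1), $\mathbb E[Q_1(u)]=Q(u)$ for every $u\in[0,1]$.*

## 4 Rating estimation via ranks

### 4.1 Inconsistency of $R$ with infinitely many atoms and derivation of $R^\circ$

**Example 2.** Let $y_j:=\frac13+2^{-j}$ for $j\ge2$, and let
$$\mu:=\tfrac14\delta_0+\tfrac14\delta_1+\sum_{j\ge2}2^{-j}\delta_{y_j}.$$
With probability $1/3$, the map $\phi_k$ exchanges $0$ and $1$ and fixes all other points. Otherwise it is the identity.

Every $\mu_k$ equals $\mu$. So (A1) holds, $\widehat Q=Q$, and $\psi_k=\phi_k$ on the atoms. Assumption (A2) holds because
$$g(0)=\tfrac13,\qquad g(y_j)=y_j\in(\tfrac13,\tfrac23),\qquad g(1)=\tfrac23.$$

Let $s$ be the fraction of the first $n$ users who make the exchange. Then $R_0(0)=s$, $R_0(y_j)=y_j$, and $R_0(1)=1-s$. If $s>1/3$, some $y_j$ is smaller than $s$, so $r(0)>1/4=F(1/3)$. This gives $R(0)>1/3$, and therefore
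$$\|R-\mathrm{id}\|_{L^2(\mu)}\ge\tfrac16.$$
By the central limit theorem, $\mathbb P(s>1/3)\to1/2$. Thus the loss does not tend to zero, even in probability.

The step of [Rab24] that fails here is the factorization $R_0=h\circ\sigma$, with $h$ nondecreasing and $\sigma$ preserving $\mu$. Such a factorization need not exist when $\mu$ has atoms. In Example 2, an atom sent to $0$ by $\sigma$ would minimize $R_0$ over the atoms. For $1/3<s<2/3$, no minimizer exists.

The example also suggests the repair. An atom $x$ occupies the quantile levels $(F(x-),F(x)]$. The rank $r(x)$ estimates the right endpoint, where an arbitrarily small overshoot can cross a jump of $Q$. The midrank estimates the midpoint, near which $Q$ is constant.

### 4.2 Asymptotic consistency

Call an estimator $T$ *consistent* if, as $n\to\infty$, almost surely $T(x)\to x$ for $\mu$-a.e. $x$, and
$$\|T-\mathrm{id}\|_{L^2(\mu)}\xrightarrow{\ \mathbb P\text{-a.s.},\ L^p(\mathbb P)\ }0\qquad\text{for all }1\le p<\infty.$$

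**Theorem 4.1** (Consistency). *Assume (A1) and (A2).*

*(a) $R$ is consistent under any one of the following conditions:*

- *(i) (A2′) holds;*
- *(ii) $\mu$ has finite support;*
- *(iii) $Q$ is continuous at $F(x)$ for every atom $x$ of $\mu$.*

*(b) $R^\circ$ is consistent for every $\mu$.*

Condition (iii) holds, for instance, if $\mu$ is atomless or its support is an interval. The next result relates part (b) to the original estimator.

**Proposition 4.2** (Agreement of the estimators). *Whenever $R_*\mu=\widehat\mu$, we have $R=R^\circ$ $\mu$-a.e. Hence, for any $\mu$, the estimator $R$ is consistent under (A1) and (A2) provided that almost surely $R_*\mu=\widehat\mu$ for all large $n$.*

This covers every situation in which the representation $R=\widehat Q\circ F\circ\sigma$ used in [Rab24] is valid. Indeed, by Lemma 3.2 and monotonicity, each $Q_k$ is almost surely constant on every interval $(F(x-),F(x)]$. So $\widehat Q\circ F\circ Q=\widehat Q$ Lebesgue-a.e., and $\widehat Q\circ F\circ\sigma$ has law $\widehat\mu$ whenever $\sigma$ preserves $\mu$.

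**Theorem 4.3** (Rates of convergence). *Assume (A1), and let $n\ge1$.*

*(a) Suppose that $\mu$ consists of $M\ge2$ atoms and (A2) holds. Let $\delta$ be the smallest gap between the values of $g$ at the atoms. Then*
$$\mathbb E\|R-\mathrm{id}\|_{L^2(\mu)}\le\frac1{2\sqrt n}+4Me^{-n\delta^2/8}.$$

*(b) Suppose there are $\alpha>0$, $\beta\ge0$, and a fixed set $S$ of full $\mu$-measure such that, almost surely,*
$$g(y)-g(x)\ge\alpha(y-x),\qquad\psi_1(y)-\psi_1(x)\ge-\beta(y-x)$$
*for all $x<y$ in $S$. Then*
$$\Bigl(\mathbb E\|R-\mathrm{id}\|_{L^\infty(\mu)}^4\Bigr)^{1/4}\le\Bigl(1+\frac{4+2\beta}{\alpha}\Bigr)\frac1{\sqrt n},$$
*and $\|R-\mathrm{id}\|_{L^\infty(\mu)}\to0$ almost surely.*

Part (a) is the bound of [Rab24, Theorem 5.7(a)]. The hypothesis of part (b) follows from (A2′) by the mean value theorem, so part (b) strengthens [Rab24, Theorem 5.7(b)].

## Appendix A. Proofs of Lemma 3.1 and Lemma 3.2

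*Proof of Lemma 3.1.* The equivalence in (a) holds because $F_\lambda$ is nondecreasing and right continuous, and the rest of (a) follows from it. For (b), take $Y=Q_\lambda(U)$ with $U$ uniform. By (a), $F_\lambda(Y)\ge U$. This gives the probability bound, and also $Y\le Q_\lambda(F_\lambda(Y))\le Y$. ∎

*Proof of Lemma 3.2.* The function $\bar Q:=\mathbb E[Q_1]$ is nondecreasing, left continuous, $[0,1]$-valued, and zero at $0$. So it is a quantile function. With norms in $L^2(0,1)$,
$$\mathbb E[W_2(\mu_1,\lambda)^2]=\mathbb E\|Q_1-\bar Q\|^2+\|\bar Q-Q_\lambda\|^2.$$
Thus (A1) forces $Q=\bar Q$ Lebesgue-a.e., and left continuity gives equality everywhere. ∎

## Appendix B. Proof of Theorem 4.1

Both estimators take values in $[0,1]$. By bounded convergence, it suffices to show that almost surely they converge to $x$ for $\mu$-a.e. $x$.

**Step 1: The primitive ratings converge.** Fix $x$ and write
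$$R_0(x)-g(x)=\frac1{n^2}\sum_{j,k=1}^nZ_{jk},\qquad Z_{jk}:=Q_j\bigl(F_k(\phi_k(x))\bigr)-g(x)\in[-1,1].$$
For $j\ne k$, conditioning on user $k$ and applying Lemma 3.2 gives $\mathbb E[Z_{jk}]=0$.

Expand the fourth power of the sum. If the eight indices of a term take at least seven distinct values, then some factor has two indices that each occur only once. That factor is centered and independent of the other three, so the term has mean zero. At most $6^8n^6$ terms remain, whence
$$\mathbb E\bigl[(R_0(x)-g(x))^4\bigr]\le6^8n^{-2}.$$
By Tonelli's theorem, $\mathbb E\int\sum_n(R_0-g)^4\,d\mu<\infty$. So almost surely $R_0\to g$ $\mu$-a.e.

By the strong law and Lemma 3.2, almost surely also $\widehat Q(u)\to Q(u)$ at the countably many $u$ that are rational or equal to $F(x)$ for an atom $x$. Fix an outcome with both properties. Choose a set $S$ of full $\mu$-measure on which $R_0\to g$, the function $g$ is strictly increasing, and $Q\circ F=\mathrm{id}$.

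**Step 2: The ranks converge.** For $x,y\in S$, the difference $R_0(y)-R_0(x)$ eventually has the same sign as $y-x$. Bounded convergence in $y$ gives
$$r(x)\to F(x),\qquad r^-(x)\to F(x-)\qquad\text{for all }x\in S.\tag{1}$$

**Step 3: The ratings converge.** We first note that
$$u_n\to u\ \text{ and }\ Q\text{ is continuous at }u\quad\Longrightarrow\quad\widehat Q(u_n)\to Q(u).\tag{2}$$
Indeed, let $[a,b]$ be a neighborhood of $u$ in $[0,1]$ with rational endpoints. Eventually $\widehat Q(a)\le\widehat Q(u_n)\le\widehat Q(b)$. These bounds tend to $Q(a)$ and $Q(b)$, and shrinking $[a,b]$ proves (2).

The function $Q$ has countably many discontinuities, and $F$ is injective on $S$. So $Q$ is continuous at $F(x)$ for all but countably many $x\in S$. A countable set of non-atoms is null. Hence, for $\mu$-a.e. non-atom $x$, (1) and (2) show that both $R(x)$ and $R^\circ(x)$ tend to $Q(F(x))=x$.

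Now let $x$ be an atom, so that $x\in S$.

- The function $Q$ equals $x$ near $\frac12(F(x-)+F(x))$. So (1) and (2) give $R^\circ(x)\to x$, which proves (b).
- Under (iii), (1) and (2) give $R(x)\to x$ directly.
- Under (ii), $r(x)$ takes values in a fixed finite set. By (1), eventually $r(x)=F(x)$, and then $R(x)=\widehat Q(F(x))\to x$.

**Step 4: Condition (i) implies (iii).** Since $Q$ is left continuous and $F>0$ at atoms, it suffices to rule out a jump $Q(u)<Q(u+)$ with $0<u<1$. Given such a jump, Lemma 3.2 shows that $Q_1(u)<Q_1(u+)$ with positive probability. On that event $F_1(Q_1(u))=u$, so Lemma 3.1 gives
$$\mu\{F_1\circ\phi_1\le u\}=u\in(0,1).$$
Both this set and its complement therefore meet $I$. On the set, $\psi_1\le Q(u)$. On its complement, $\psi_1\ge Q(u+)$. Since $\psi_1$ is continuous on $I$, this contradicts the intermediate value theorem. ∎

## Appendix C. Proof of Proposition 4.2

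We use the distributional transform [Rüs09]: if $Y$ has CDF $H$ and $V$ is an independent uniform variable on $[0,1]$, then $H(Y-)+V\,(H(Y)-H(Y-))$ is uniform on $[0,1]$.

Fix the users, take $X\sim\mu$ independent of $V$, and apply this to $Y=R_0(X)$. Then
$$U:=r^-(X)+V\,(r(X)-r^-(X))$$
is uniform. So $\widehat Q(U)$ has law $\widehat\mu$, and $\widehat Q(U)\le R(X)$. If $R(X)$ also has law $\widehat\mu$, the two are equal with probability one.

On the event $\{V\le1/2\}$, we have $\widehat Q(U)\le R^\circ(X)\le R(X)$. This event is independent of $X$, so $R^\circ=R$ $\mu$-a.e. The last assertion now follows from Theorem 4.1(b). ∎

## Appendix D. Proof of Theorem 4.3

This appendix uses two standard inequalities.

- **Bounded differences** [McD89]. Let $W$ be a function of $n$ independent variables that changes by at most $c$ when one variable changes. Then $\mathbb P(|W-\mathbb EW|\ge t)\le2e^{-2t^2/(nc^2)}$ for $t\ge0$.
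- **Dvoretzky–Kiefer–Wolfowitz** [Mas90]. Let $G_n$ be the empirical CDF of $n$ iid real variables with CDF $G$. Then $\mathbb P(\|G_n-G\|_\infty>t)\le2e^{-2nt^2}$ for $t\ge0$.

The second gives $\mathbb E\|G_n-G\|_\infty^4\le\int_0^\infty8t^3e^{-2nt^2}\,dt=n^{-2}$.

**Lemma D.1** (Averages of monotone functions). *Let $S\subseteq[0,1]$, and let $f_1,\dots,f_n:S\to[0,1]$ be iid nondecreasing random functions, with average $\bar f$ and mean $m$. Then*
$$\mathbb E\Bigl[\sup_S|\bar f-m|^4\Bigr]\le n^{-2}.$$

*Proof.* Let $T\subseteq S$ be finite, and let $V_k$ be iid uniform variables independent of the $f_k$. Put $X_k:=\min\{t\in T:f_k(t)\ge V_k\}$, with $\min\emptyset:=2$. For $t\in T$, we have $X_k\le t$ exactly when $V_k\le f_k(t)$. So the empirical and true CDFs of the $X_k$ satisfy
$$\bar f(t)-m(t)=\mathbb E[G_n(t)-G(t)\mid f_1,\dots,f_n].$$
Jensen's inequality gives the bound for the supremum over $T$. Monotone convergence extends it to countable $T$.

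Choose a countable dense $T\subseteq S$ containing the discontinuities of $m$ and all points of $S$ that are not limits of $S$ from both sides. Any other $x\in S$ can be approached by points $s<x<t$ of $T$. Since $\bar f(s)\le\bar f(x)\le\bar f(t)$ and $m$ is continuous at $x$, the suprema over $S$ and $T$ agree. ∎

*Proof of Theorem 4.3.* (a) We follow the concentration argument of [Rab24]. Changing one user affects fewer than $2n$ terms of $R_0(x)$, so it changes $R_0(x)$ by at most $2/n$. Only the diagonal terms are biased, so $|\mathbb E[R_0(x)]-g(x)|\le1/n$. With $t:=\max(\delta/2-1/n,0)$, bounded differences gives
$$\mathbb P\bigl(|R_0(x)-g(x)|\ge\delta/2\bigr)\le2e^{-nt^2/2}\le2e^{\delta/2}e^{-n\delta^2/8}\le4e^{-n\delta^2/8}.$$
Thus, outside an event of probability at most $4Me^{-n\delta^2/8}$, the function $R_0$ is strictly increasing on the atoms, and so $R=\widehat Q\circ F$ there.

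At each atom $x$, the variable $\widehat Q(F(x))$ has mean $x$ and variance at most $1/(4n)$. Hence $\mathbb E\|\widehat Q\circ F-\mathrm{id}\|_{L^2(\mu)}\le1/(2\sqrt n)$. On the exceptional event the loss is at most $1$, which proves (a).

(b) Put
$$D:=\sup_{[0,1]}|\widehat Q-Q|,\qquad D':=\sup_S\Bigl|\frac1n\sum_{k=1}^n\psi_k-g\Bigr|,\qquad\eta:=\frac{2(D+D')}\alpha.$$
Applying Lemma D.1 to $Q_k$ and to $(\psi_k+\beta\,\mathrm{id})/(1+\beta)$ gives
$$\|D\|_{L^4(\mathbb P)}\le\frac1{\sqrt n},\qquad\|D'\|_{L^4(\mathbb P)}\le\frac{1+\beta}{\sqrt n}.\tag{3}$$
On $S$ we have $|R_0-g|\le D+D'$. Therefore
$$x,y\in S,\quad y>x+\eta\quad\Longrightarrow\quad R_0(y)>R_0(x).\tag{4}$$
For $x\in S$, it follows that $r(x)\le F(x+\eta)$, so $Q(r(x))\le x+\eta$.

For the lower bound, take a rational $t\ge0$ with $F(t)<1$. Apply Lemma 3.1(b), with $u=0$, to the law of $R_0$ under $\mu$ conditioned on $(t,1]$. This shows that
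$$\mu\{y>t:R_0(y)\le R_0(x)\}>0\qquad\text{for }\mu\text{-a.e. }x>t.$$
Discard the exceptional null sets for all such $t$. If $x\in S$ remains and $t<x-\eta$, then (4) also gives $R_0(y)<R_0(x)$ for all $y\le t$ in $S$. So $r(x)>F(t)$, that is, $Q(r(x))>t$. Hence $Q(r(x))\ge x-\eta$ for $\mu$-a.e. $x$.

Together, the two bounds give $\|R-\mathrm{id}\|_{L^\infty(\mu)}\le D+\eta$, and (3) yields the stated estimate. The fourth moments are summable in $n$, so the convergence is also almost sure. ∎
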